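\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\tphi}{\widetilde{\boldsymbol{\phi}}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\aod}{A_{\otimes}}
\newcommand{\CB}{\mbox{\sc cb}}
\newtheorem{theorem}{Theorem}

\title{A Gang of Bandits, One Round at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender system can learn faster by letting socially connected users share feedback. The GOB.Lin algorithm of Cesa-Bianchi, Gentile and Zappella does this for linear bandits, and its regret bound rests on a concentration theorem for vector-valued martingales. In this paper, we prove the bound from first principles in about a page. The rank-one computation that is needed anyway to sum the confidence widths also shows that the widths are valid, once we recall that a sum of two independent real Gaussians is Gaussian. No prior on the parameters, multivariate integral, or separation of bias from noise is used. We also repair the dependence on the confidence parameter $\delta$. The original argument gives failure probability $\sqrt{\delta}$ rather than the announced $\delta$, and an example shows that the announced statement can fail. Our proof establishes it exactly as printed unless $\delta$ is exponentially small in the signal-to-noise ratio. With an adjusted confidence radius, it gives the printed bound and probability for every $\delta$.
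\end{abstract}

\section{Introduction}\label{s:intro}
A service that recommends content has to learn what its users like while it is serving them. When the users belong to a social network, feedback from one of them also says something about that user's friends. Cesa-Bianchi, Gentile and Zappella~\cite{CGZ13} turned this observation into the bandit algorithm GOB.Lin. Their main theorem bounds its regret in terms of how much preferences vary along the edges of the network.

Their proof is brief because its hard part is imported. A change of variables turns the network into a single linear bandit, and the confidence ellipsoid of~\cite{APS11} is then invoked. Written out in full, this route builds one supermartingale for each direction in parameter space, integrates the family against a multivariate Gaussian, and evaluates the integral by completing a matrix square. It then splits the estimation error into a noise term and a regularization bias, and bounds the two separately. After all this, the regret bound still requires a computation about rank-one updates, in order to sum the confidence widths.

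In this work we let that last computation do both jobs. Carried two lines further, it expresses the change in the squared estimation error during a round through three real numbers. The expression is the exponent in a ratio of two normal densities on the line, and the noise assumption says almost directly that this ratio has mean at most one. The usual optimism argument then finishes the proof, with the original constants and no result taken from the bandit literature.

The statement itself needs one correction. The radius in \cite[Theorem~2]{APS11} contains $2\ln(|M_t|^{1/2}/\delta)=\ln(|M_t|/\delta^2)$, where $|M_t|$ is the determinant of the regularized correlation matrix. It enters~\cite{CGZ13} as $\ln(|M_t|/\delta)$, so the proof given there yields probability $1-\sqrt{\delta}$ instead of $1-\delta$. We show by example that no proof can give $1-\delta$ for the published algorithm in all cases. Our theorem contains everything the original argument yields, and it recovers the literal statement over a wide range of $\delta$.

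\section{Related work}\label{s:related}
Confidence bounds for linear bandits go back to~\cite{Aue02}, and the Laplacian change of variables used in~\cite{CGZ13} comes from multitask learning~\cite{CCG10}. We keep that change of variables, as well as the standard passage from confidence bounds to regret~\cite{DHK08,APS11}. The ellipsoid of~\cite{APS11} is obtained by the method of mixtures~\cite{RS70,PKL04}. The sharper ellipsoid that appears below as~(\ref{e:ellipsoid}) is also known~\cite{FRKP23,KKMM25}; see~\cite{BSD26} for a recent regret analysis based on it.

The closest work, and the simplest earlier derivation of that ellipsoid we know, is by Kirschner, Krause, Meziu and Mutn\'y~\cite{KKMM25}, who build on~\cite{WR20,NR21}. They mix likelihood ratios over a prior on the parameter, rewrite the mixture by Bayes' rule as a ratio of prior to posterior, insert the multivariate Gaussian posterior density, and then extend the result from Gaussian to sub-Gaussian noise. Our process $Z_t$ equals their ratio, and its increments are an instance of their sequential mixing. Thus neither the process nor the ellipsoid is new. The simplification is in the verification: we read the increments off the algorithm's update, so the prior, the posterior and its normalizing constant are never needed. A single average over the real line remains.

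Following the least-squares error from round to round is an old idea~\cite{LW82}. In bandits it was combined with Freedman's inequality in~\cite{DHK08}, which leads to a larger radius than GOB.Lin uses. A different one-step argument in~\cite{MGR26} gives bounds of Bernstein and Bennett type. Our recursion~(\ref{e:recursion}) is classical too. Summed over time, it is the ridge regression identity of Zhdanov and Vovk~\cite{ZV09}, who also relate it to Gaussian predictive densities.

\section{Learning model}\label{s:model}
We work in the setting of~\cite{CGZ13}. The users are the nodes of a known undirected graph $G=(V,E)$, with $V=\{1,\dots,n\}$ and Laplacian matrix $L$. User $i$ has an unknown preference vector $\bu_i\in\R^d$. In round $t$ the learner is shown a user $i_t$ and contexts $\bx_{t,1},\dots,\bx_{t,c_t}\in\R^d$, all of which may depend arbitrarily on the past. It picks an index $k_t$ and receives the payoff
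\[
a_t=\bu_{i_t}^\top\bx_{t,k_t}+\epsilon_t~.
\]
Write $\E_t$ for expectation conditioned on everything that precedes this payoff. The conditional law of the noise is sub-Gaussian with parameter $\sigma>0$:
\begin{equation}\label{e:noise}
\E_t\bigl[e^{\gamma\epsilon_t}\bigr]\le e^{\sigma^2\gamma^2/2}\qquad\text{for all }\gamma\in\R~.
\end{equation}
In~\cite{CGZ13} the payoffs also lie in $[-1,1]$, which our proof does not need. The regret in round $t$ is
\[
r_t=\max_k\bu_{i_t}^\top\bx_{t,k}-\bu_{i_t}^\top\bx_{t,k_t}~,
\]
and the size of the preferences relative to the graph is measured by
\[
L(\bu_1,\dots,\bu_n)=\sum_{i\in V}\|\bu_i\|^2+\sum_{(i,j)\in E}\|\bu_i-\bu_j\|^2~.
\]
We abbreviate $S=\sqrt{L(\bu_1,\dots,\bu_n)}$.

\section{Algorithm and regret analysis}\label{s:alg}
Let $U\in\R^{dn}$ be the concatenation of $\bu_1,\dots,\bu_n$. Let $\bphi_i(\bx)\in\R^{dn}$ have $\bx$ in its $i$-th block and zeros elsewhere. With $\aod=(I_n+L)\otimes I_d$, put
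\[
\tphi_{t,k}=\aod^{-1/2}\bphi_{i_t}(\bx_{t,k})~,\qquad \tU=\aod^{1/2}U~.
\]
The graph enters the analysis only through
\begin{equation}\label{e:lift}
\tU^\top\tphi_{t,k}=\bu_{i_t}^\top\bx_{t,k}~,\qquad
\|\tU\|^2=U^\top\aod U=S^2~,\qquad
\|\tphi_{t,k}\|\le\|\bx_{t,k}\|~.
\end{equation}
These follow, respectively, from the symmetry of $\aod^{1/2}$, the quadratic form of the Laplacian, and $\aod\succeq I$.

GOB.Lin is shown in Figure~\ref{f:alg}. Its published confidence radius is
\begin{equation}\label{e:published}
\beta(m)=\sigma\sqrt{\ln(m/\delta)}+S~.
\end{equation}
We also consider the radius suggested by the ellipsoid of~\cite{FRKP23,KKMM25},
\begin{equation}\label{e:adjusted}
\beta(m)=\sqrt{\sigma^2\ln(m/\delta^2)+S^2}~.
\end{equation}

\begin{figure}[ht]
\centering
\fbox{\parbox{0.93\textwidth}{\small
Start from $M_0=I\in\R^{dn\times dn}$ and $\bb_0=\bw_0=\boldsymbol{0}\in\R^{dn}$. In round $t=1,2,\dots$:
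\begin{enumerate}
\item Choose $k_t$ to maximize the score $\bw_{t-1}^\top\tphi_{t,k}+\CB_{t,k}$, where
\[
\CB_{t,k}=\beta(m_{t,k})\sqrt{\tphi_{t,k}^\top M_{t-1}^{-1}\tphi_{t,k}}~.
\]
\item Receive $a_t$ and, with $\bphi=\tphi_{t,k_t}$, set
\[
M_t=M_{t-1}+\bphi\bphi^\top,\qquad \bb_t=\bb_{t-1}+a_t\bphi~,\qquad \bw_t=M_t^{-1}\bb_t~.
\]
\end{enumerate}}}
\caption{The GOB.Lin algorithm of~\cite{CGZ13}, with radius function $\beta$.}
\label{f:alg}
\end{figure}

The pseudocode in~\cite{CGZ13} takes $m_{t,k}=|M_t|$, although $M_t$ depends on the choice being made. One can read this literally, or as $|M_{t-1}|$, or as the determinant that choosing $k$ would produce. We cover all three readings by assuming only that
\begin{equation}\label{e:m}
m_{t,k}\ge|M_{t-1}|\ \text{ for every }k~,\qquad m_{t,k_t}\le|M_t|~.
\end{equation}

\subsection{Regret Analysis}\label{s:analysis}
The inequality below is that of \cite[Theorem~1]{CGZ13}, with the same constants. Its complete proof is in the appendix.

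\begin{theorem}\label{t:main}
Let $\delta\in(0,1)$, and suppose that $\|\bx_{t,k}\|\le B$ for all $t$ and $k$. With probability at least $1-p$, GOB.Lin satisfies
\begin{equation}\label{e:bound}
\sum_{t=1}^T r_t\le 2\sqrt{T\left(2\sigma^2\ln\frac{|M_T|}{\delta}+2L(\bu_1,\dots,\bu_n)\right)(1+B^2)\ln|M_T|}
\end{equation}
for all $T\ge1$ simultaneously, where
\begin{enumerate}
\item[(a)] $p=\sqrt{\delta}\,\exp\bigl(-\frac{S}{\sigma}\sqrt{\ln(1/\delta)}\bigr)$ for the published radius~(\ref{e:published});
\item[(b)] $p=\delta$ for the radius~(\ref{e:adjusted}).
\end{enumerate}
\end{theorem}

In case~(a) we always have $p\le\sqrt\delta$, which is what the argument of~\cite{CGZ13} gives. Equivalently, writing $\delta^2$ for $\delta$ in the algorithm and in the bound gives probability $1-\delta$. Moreover, $p\le\delta$ exactly when $\sqrt{\ln(1/\delta)}\le 2S/\sigma$. Hence the theorem of~\cite{CGZ13} holds as printed, for the algorithm as printed, whenever
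\begin{equation}\label{e:range}
\delta\ge\exp\bigl(-4L(\bu_1,\dots,\bu_n)/\sigma^2\bigr)~.
\end{equation}
For instance, if the $n$ preference vectors have unit length and $\sigma\le1$, this covers every $\delta\ge e^{-4n}$. Case~(b) needs no restriction on $\delta$.

\section{A counterexample}\label{s:example}
In this section, we show that condition~(\ref{e:range}) cannot simply be dropped for the published radius. The example plays no role in the proof of Theorem~\ref{t:main}.

Take $n=d=1$, $u_1=0.01$, $B=1$ and $\delta=2^{-25}$. Let the noise terms be independent and uniform on $\{-1/2,1/2\}$, so that~(\ref{e:noise}) holds with $\sigma=1/2$. Offer the single context $1$ in the first $24$ rounds, and the contexts $0$ and $1$ from then on. All payoffs lie in $[-1,1]$.

With probability $2^{-24}=2\delta$, the first $24$ noise terms are all negative. In that case $M_{24}=25$ and $w_{24}=-0.49\cdot24/25=-0.4704$. In round $25$, under any of the three readings above, the confidence width of context $1$ is at most
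\[
\frac15\left(\frac12\sqrt{\ln(26\cdot2^{25})}+0.01\right)<\frac{2.3+0.01}{5}=0.462~.
\]
So context $1$ has a negative score, while context $0$ has score zero. The algorithm picks $0$, which leaves its state unchanged, and it therefore picks $0$ forever. Its regret is $(T-24)/100$, whereas $|M_T|=25$ keeps the right-hand side of~(\ref{e:bound}) below $17\sqrt T$. Thus~(\ref{e:bound}) fails at $T=4\cdot10^6$ with probability at least $2\delta$.

\begin{thebibliography}{99}

\bibitem{APS11}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits.
In {\em Advances in Neural Information Processing Systems}, 2011.

\bibitem{Aue02}
P.~Auer.
Using confidence bounds for exploitation-exploration trade-offs.
{\em Journal of Machine Learning Research}, 3:397--422, 2002.

\bibitem{BSD26}
K.~Baumg\"artner, L.~Simpson, and M.~Diehl.
Gray-box optimization using optimism in the face of uncertainty.
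arXiv:2606.17726, 2026.

\bibitem{CCG10}
G.~Cavallanti, N.~Cesa-Bianchi, and C.~Gentile.
Linear algorithms for online multitask classification.
{\em Journal of Machine Learning Research}, 11, 2010.

\bibitem{CGZ13}
N.~Cesa-Bianchi, C.~Gentile, and G.~Zappella.
A gang of bandits.
In {\em Advances in Neural Information Processing Systems}, pages 737--745, 2013. arXiv:1306.0811.

\bibitem{DHK08}
V.~Dani, T.~P. Hayes, and S.~M. Kakade.
Stochastic linear optimization under bandit feedback.
In {\em Conference on Learning Theory}, 2008.

\bibitem{PKL04}
V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai.
Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws.
{\em Annals of Probability}, 32(3A):1902--1933, 2004.

\bibitem{FRKP23}
H.~Flynn, D.~Reeb, M.~Kandemir, and J.~Peters.
Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures.
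arXiv:2309.14298, 2023.

\bibitem{KKMM25}
J.~Kirschner, A.~Krause, M.~Meziu, and M.~Mutn\'y.
Confidence estimation via sequential likelihood mixing.
arXiv:2502.14689, 2025.

\bibitem{LW82}
T.~L. Lai and C.~Z. Wei.
Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems.
{\em Annals of Statistics}, 10(1):154--166, 1982.

\bibitem{MGR26}
D.~Martinez-Taboada, T.~Gonz\'alez, and A.~Ramdas.
Vector-valued self-normalized concentration inequalities beyond sub-Gaussianity.
In {\em Algorithmic Learning Theory}, 2026. arXiv:2511.03606.

\bibitem{NR21}
W.~Neiswanger and A.~Ramdas.
Uncertainty quantification using martingales for misspecified Gaussian processes.
In {\em Algorithmic Learning Theory}, 2021.

\bibitem{RS70}
H.~Robbins and D.~Siegmund.
Boundary crossing probabilities for the Wiener process and sample sums.
{\em Annals of Mathematical Statistics}, 41(5):1410--1429, 1970.

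\bibitem{Vil39}
J.~Ville.
{\em \'Etude critique de la notion de collectif}.
Gauthier-Villars, 1939.

\bibitem{WR20}
I.~Waudby-Smith and A.~Ramdas.
Confidence sequences for sampling without replacement.
In {\em Advances in Neural Information Processing Systems}, 2020.

\bibitem{ZV09}
F.~Zhdanov and V.~Vovk.
Competing with Gaussian linear experts.
arXiv:0910.4683, 2009.

\end{thebibliography}

\appendix
\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $\bz_t=\bw_t-\tU$ be the estimation error and let $D_t=\bz_t^\top M_t\bz_t$. By~(\ref{e:lift}), $D_0=S^2$.

\medskip\noindent\emph{One update.}
Fix a round $t$, and write $\bphi=\tphi_{t,k_t}$ and $\bv=M_{t-1}^{-1}\bphi$. The three numbers that matter are
\[
q=q_t=\bphi^\top\bv\ge0~,\qquad \mu=\bphi^\top\bz_{t-1}~,\qquad \epsilon=\epsilon_t=a_t-\tU^\top\bphi~.
\]
The first two are determined before the payoff. From $M_t=M_{t-1}(I+\bv\bphi^\top)$ we get
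\begin{equation}\label{e:det}
|M_t|=(1+q)\,|M_{t-1}|~,\qquad M_t\bv=(1+q)\,\bphi~.
\end{equation}
Since $M_t\bz_t=\bb_t-M_t\tU$, the update gives
\[
M_t\bz_t=M_{t-1}\bz_{t-1}+\epsilon\bphi=M_t\bz_{t-1}+(\epsilon-\mu)\bphi~,
\]
so that $\bz_t=\bz_{t-1}+\frac{\epsilon-\mu}{1+q}\,\bv$. Taking the inner product of this with $M_{t-1}\bz_{t-1}+\epsilon\bphi$ yields
\begin{equation}\label{e:recursion}
D_t-D_{t-1}=\epsilon\mu+\frac{(\epsilon-\mu)(\mu+q\epsilon)}{1+q}
=\epsilon^2-\frac{(\epsilon-\mu)^2}{1+q}~.
\end{equation}

\medskip\noindent\emph{The noise.}
Put $Z_t=|M_t|^{-1/2}\exp\bigl((D_t-S^2)/(2\sigma^2)\bigr)$, so that $Z_0=1$. Let $f_{a,s}$ be the normal density on $\R$ with mean $a$ and variance $s$. Let $\E_g$ denote the average over $g\sim N(\mu,q\sigma^2)$, with everything else held fixed. Adding an independent $N(0,\sigma^2)$ variable to $g$ shows that $f_{\mu,(1+q)\sigma^2}=\E_g f_{g,\sigma^2}$. Hence, by~(\ref{e:det}) and~(\ref{e:recursion}),
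\[
\frac{Z_t}{Z_{t-1}}
=\frac{f_{\mu,(1+q)\sigma^2}(\epsilon)}{f_{0,\sigma^2}(\epsilon)}
=\E_g\frac{f_{g,\sigma^2}(\epsilon)}{f_{0,\sigma^2}(\epsilon)}
=\E_g\exp\left(\frac{g\epsilon}{\sigma^2}-\frac{g^2}{2\sigma^2}\right).
\]
The integrand is positive, so $\E_t$ and $\E_g$ can be exchanged. Then~(\ref{e:noise}) with $\gamma=g/\sigma^2$ gives $\E_tZ_t\le Z_{t-1}$. If $\tau$ is the first time that $Z_t\ge1/p$, it follows that $\Pr(\tau\le t)\le p\,\E Z_{\min(t,\tau)}\le p$ for every $t$ (this is Ville's inequality~\cite{Vil39}). So, with probability at least $1-p$,
\begin{equation}\label{e:ellipsoid}
D_t\le S^2+\sigma^2\ln\bigl(|M_t|/p^2\bigr)\qquad\text{for all }t\ge0~.
\end{equation}

\medskip\noindent\emph{The regret.}
In both cases of the theorem, $\beta$ is increasing on $m\ge1$ and
\begin{equation}\label{e:radius}
S^2+\sigma^2\ln(m/p^2)\;\le\;\beta(m)^2\;\le\;2\sigma^2\ln(m/\delta)+2S^2~.
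\end{equation}
In case~(a), the left side equals $S^2+\sigma^2\ln(m/\delta)+2\sigma S\sqrt{\ln(1/\delta)}$, so the first inequality follows by expanding $\beta(m)^2$. The second is $(x+y)^2\le2x^2+2y^2$. In case~(b), the first is an equality and the second follows from $m\le m^2$.

Assume now that~(\ref{e:ellipsoid}) holds. By~(\ref{e:m}) and~(\ref{e:radius}) we have $D_{t-1}\le\beta(m_{t,k})^2$, so the Cauchy--Schwarz inequality gives $|\bz_{t-1}^\top\tphi_{t,k}|\le\CB_{t,k}$ for all $t$ and $k$. By the choice of $k_t$,
\[
\tU^\top\tphi_{t,k}
\le\bw_{t-1}^\top\tphi_{t,k}+\CB_{t,k}
\le\bw_{t-1}^\top\tphi_{t,k_t}+\CB_{t,k_t}
\le\tU^\top\tphi_{t,k_t}+2\,\CB_{t,k_t}~.
\]
Thus $r_t\le2\,\CB_{t,k_t}\le2\beta(|M_T|)\sqrt{q_t}$ for $t\le T$. Since $M_{t-1}\succeq I$, (\ref{e:lift}) gives $q_t\le B^2$, and therefore
\[
q_t\le(1+q_t)\ln(1+q_t)\le(1+B^2)\ln\frac{|M_t|}{|M_{t-1}|}
\]
by~(\ref{e:det}). These logarithms telescope, so
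\[
\sum_{t=1}^T r_t\le2\beta(|M_T|)\sqrt{T\sum_{t=1}^T q_t}\le2\beta(|M_T|)\sqrt{T\,(1+B^2)\ln|M_T|}~.
\]
The second inequality in~(\ref{e:radius}) turns this into~(\ref{e:bound}).
\end{proof}

\end{document}
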